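# IMPROVING ON THE SELECTED MODEL IN MULTISTEP PREDICTION WHEN CURRENT AND FUTURE DESIGNS DIFFER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the Bayesian predictive distribution of a selected model can be improved at every parameter value under Kullback–Leibler loss, and how far. Conditioning the selection on a sufficient statistic for the current data and a first part of the future data gives a model average whose risk is never larger. We then study normal linear regression with known variance, $d$ coefficients, and uniform priors on $K$ candidate subspaces, one of which is the full model. There the improvement is strict for every nonconstant selection rule if the future design has full rank. For the criterion MSPIC of Yano and Komaki, we construct a predictive distribution that is never worse than the selected one and whose risk exceeds that of the best candidate by $O((dK)^3)$, uniformly over parameter values and designs. For AIC, or any penalized likelihood with nonrandom penalties, no such design-free bound is possible once some candidate has codimension at least two. These results hold in finite samples.

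*Key words and phrases:* Bayesian prediction, Dominance, Information criteria, Model averaging, Rao–Blackwell theorem

## 1. Introduction

Suppose that current observations $x$ are used to predict a vector $y$ of future observations, possibly taken under another design. There are $K$ candidate models, with Bayesian predictive densities $q_1(y|x),\dots,q_K(y|x)$. A criterion chooses an index $\hat m=\hat m(x)$, and one predicts with $\hat q=q_{\hat m}$. If $f_\theta$ is the true density of $y$, the risk and the regret of a predictive density $q$ are
$$R(\theta,q)=\mathrm E_\theta\log\frac{f_\theta(y)}{q(y|x)},\qquad \mathrm{Reg}(q)=\sup_\theta\Big\{R(\theta,q)-\min_mR(\theta,q_m)\Big\}.$$

Yano and Komaki (2017) studied this problem when the two sample sizes are proportional. They showed that, in a fixed and locally misspecified model, the Bayesian predictive distribution is asymptotically better than the plug-in one. Their explanation is that the former keeps learning the parameter along $y$, while the latter freezes it at $x$. They then proposed choosing the model by an asymptotically unbiased risk estimate, MSPIC.

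However, $\hat q$ freezes the model just as the plug-in distribution freezes the parameter. Can $\hat q$ also be improved at every parameter value? If so, can the improvement come close to the best candidate, whatever the future design?

First, we show that the choice of model can be updated along $y$ without any increase in risk. In normal regression with known variance and a future design of full rank, this strictly improves every nonconstant selection rule, even when there is a single coefficient.

Second, in the same regression model with an arbitrary future design, we show that the answer to the second question depends on the criterion. The regret of selection by MSPIC can grow linearly in the future information. Nevertheless, there is a predictive distribution that is nowhere worse and whose regret is bounded in terms of $d$ and $K$ alone. For AIC this is impossible when some candidate has codimension at least two, and adapting the penalty to the future design does not help.

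The closest dominance results that we know concern squared error. Sclove, Morris and Radhakrishnan (1972) improved on preliminary-test estimators, and Chen, Klusowski and Tan (2023) improved on selection among nested models by stacking. Both use Stein shrinkage and need dimension gaps of at least three. Kempthorne (1984) showed that every selection rule is admissible among rules that choose a least squares fit. For normal predictive densities with proportional covariances, Brown, George and Xu (2008) proved that generalized Bayes rules form a complete class, but this does not exhibit a dominating rule. Other comparisons of averaging with selection hold on average over a prior (Madigan and Raftery (1994)) or asymptotically (Peng and Yang (2022)). Mixing gives regret at most $\log K$ (see Yang (2000)), but need not dominate $\hat q$. Our weights are relatives of the bootstrap selection frequencies of Buckland, Burnham and Augustin (1997) and of subsample aggregation (Bühlmann and Yu (2002)). The difference is that we resample the current data from a larger sample containing part of the future, which makes the risk comparison exact.

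Section 2 gives the general construction. Section 3 contains the results on MSPIC and AIC, and Section 4 measures the gain for one coefficient. The longer proofs are collected in the Appendix.

## 2. Updating the choice of model

Split $y=(y_1,y_2)$. Let $x$, $y_1$ and $y_2$ be independent under each possible true distribution, indexed by $\theta$. Suppose that a statistic $\xi=\xi(x,y_1)$ satisfies two conditions.

- (S1) The conditional distribution of $x$ given $\xi$ does not depend on $\theta$.
- (S2) For each $m$, $q_m(y|x)=q_m(y_1|x)\,q_m(y_2|\xi)$.

We assume that the logarithms of these factors, and of the true densities of $y_1$ and $y_2$, are integrable. The rule $\hat m$ is arbitrary and may use independent randomization. By (S1), the weights $w_m(\xi)=\Pr(\hat m=m\,|\,\xi)$ are known functions. Define
$$\bar q(y|x)=q_{\hat m}(y_1|x)\sum_{m=1}^Kw_m(\xi)\,q_m(y_2|\xi).\tag{2.1}$$
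This is a probability density in $y$, and it can be announced before any future observation is seen. Put
$$J(y_2)=\log\sum_mw_m(\xi)q_m(y_2|\xi)-\sum_mw_m(\xi)\log q_m(y_2|\xi).\tag{2.2}$$

**Theorem 1.** *Under these assumptions, for every $\theta$,*
$$R(\theta,\hat q)-R(\theta,\bar q)=\mathrm E_\theta J(y_2)\ge0 .$$
*The inequality is strict unless, almost surely, $q_m(y_2|\xi)$ has the same value for all $m$ with $w_m(\xi)>0$. Moreover, if $R^{(1)}$ denotes the risk for $y_1$ alone, then for every $m$,*
$$R(\theta,\bar q)\le R(\theta,q_m)+R^{(1)}(\theta,\hat q)+\mathrm E_\theta\log\{1/w_m(\xi)\}.\tag{2.3}$$

*Proof.* The first factors of $\hat q$ and $\bar q$ agree. By independence, $\Pr(\hat m=m|\xi,y_2)=w_m(\xi)$, so
$$\mathrm E_\theta\log q_{\hat m}(y_2|\xi)=\mathrm E_\theta\sum_mw_m(\xi)\log q_m(y_2|\xi).$$
This gives the identity. The sign and the equality case follow from strict concavity of the logarithm. For (2.3), keep one term of the sum in (2.1), and note that the risk of $q_m$ for $y_1$ is nonnegative. □

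**Remark 1.** This is the Rao–Blackwell argument (Blackwell (1947)), applied to the second factor only. If $x$ is already minimal sufficient, there is nothing to condition away at the time of selection. After $y_1$ is added, $\hat m(x)$ is in general no longer a function of the sufficient statistic.

**Remark 2.** In a canonical exponential family regression, including normal regression with unknown variance, $\xi$ can be the natural sufficient statistic of the full model. If all observations are identically distributed, both in truth and in the candidates, $\xi$ can be the unordered sample $(x,y_1)$. Then $w_m$ is the frequency with which $m$ is selected over subsamples of the size of $x$, and Theorem 1 holds even when every candidate is wrong. If $\xi$ determines $\hat m$, nothing is gained.

## 3. Improvements with bounded regret for all designs

Consider normal linear regression with known variance and a current design of full column rank. After reduction by sufficiency and a linear change of parameter,
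$$x\sim\mathcal N_d(\theta,I),\qquad y\sim\mathcal N_M(H\theta,I).$$
The matrix $A=H^\top H$ is the future information relative to the current information, and it may be singular. The candidates are distinct linear subspaces $L_1,\dots,L_K$ with uniform priors, and $L_K=\mathbb R^d$. Let $P_m$ be the orthogonal projection onto $L_m$, and put
$$Q_m=I-P_m,\qquad G_m=H^\top(I+HP_mH^\top)^{-1}H=A(I+P_mA)^{-1},$$
$$\Gamma_m=Q_mG_mQ_m,\qquad\gamma_m=\|\Gamma_m\|,\qquad W=I+A,\qquad D=I-W^{-1},$$
where $\|\cdot\|$ is the operator norm.

The density $q_m$ is that of $\mathcal N(HP_mx,\,I+HP_mH^\top)$. Write $\ell(q)=\mathrm{KL}(f_\theta\,\|\,q(\cdot|x))$ for the loss given $x$. Then
$$2\ell(q_m)=(P_mx-\theta)^\top G_m(P_mx-\theta)+\log\det(I+P_mAP_m)-\mathrm{tr}(P_mG_m).\tag{3.1}$$
By Lemma A1(b), with $R_K=\frac12\log\det W$,
$$R(\theta,q_m)=R_K+\tfrac12\{\theta^\top\Gamma_m\theta-\log\det(I+\Gamma_m)\}.\tag{3.2}$$
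In this model, MSPIC is the unbiased estimator of twice (3.2). Up to a term free of $m$, it equals
$$x^\top\Gamma_mx-t_m,\qquad t_m=\mathrm{tr}\,\Gamma_m+\log\det(I+\Gamma_m)\in[\gamma_m,\,2d\gamma_m].\tag{3.3}$$
The selected model minimizes (3.3), with ties broken by the smallest index.

The future information can be split in any way, even when $M=1$. Suppose that $\tilde y\sim\mathcal N(\tilde H\theta,I)$ with $\tilde H^\top\tilde H=A$. Put $U=H\tilde H^+$, where $+$ denotes the Moore–Penrose inverse. Then $U\tilde H=H$ and $UU^\top$ is an orthogonal projection. Hence $U\tilde y+(I-UU^\top)\zeta$, with $\zeta$ an independent standard normal vector, has the distribution of $y$. This map turns a predictive distribution for $\tilde y$ into one for $y$, and by the data processing inequality it does not increase the loss at any $(x,\theta)$. The loss (3.1) depends on $H$ only through $A$. We may therefore construct predictive distributions for independent normal blocks whose information matrices sum to $A$, and we leave the final map implicit.

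For a first block $y_1\sim\mathcal N_d(F\theta,I)$ with $F$ symmetric, (S1) and (S2) hold with
$$\xi=(I+F^2)^{-1}(x+Fy_1),\qquad x\,|\,\xi\sim\mathcal N_d\big(\xi,\ I-(I+F^2)^{-1}\big).\tag{3.4}$$

**Corollary 1.** *Let $\bar q$ use two blocks, each with information $A/2$. Then $R(\theta,\bar q)<R(\theta,\hat q)$ for every $\theta$ in each of the following cases:*

*(i) $A$ is nonsingular, and the rule selects at least two candidates with positive probability;*

*(ii) $A$ is arbitrary, the rule is MSPIC, and $q_1,\dots,q_K$ are not all identical.*

The bound (2.3) does not by itself control the regret, because a good candidate may rarely be selected. We therefore use three blocks. The first makes the selection uncertain. The second earns a gain that is guaranteed for all $\theta$. The third spends this gain on giving weight to every candidate.

If $\gamma_m>0$, let $n_m$ be a unit eigenvector of $\Gamma_m$ for the eigenvalue $\gamma_m$, and put $v_m=Dn_m$. Let $\mathcal S=\{m:\gamma_m\ge3\}$. Let $\mathcal F$ consist of $D$ and the matrices
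$$F_S=\Big(K^{-1}\sum_{m\in S}v_mv_m^\top\Big)^{1/2},\qquad\emptyset\ne S\subset\mathcal S.$$
For $F\in\mathcal F$ and $k\in\mathcal S$, both $F^2$ and $v_kv_k^\top$ are at most $D^2\preceq A/4$. So we may take $y_1\sim\mathcal N_d(F\theta,I)$, $y_2\sim\mathcal N_1(v_k^\top\theta,1)$, and a block $y_3$ with information $A-F^2-v_kv_k^\top$. With $\xi$, $w_m$ and $J$ as above, the guaranteed gain is
$$g(\xi)=\inf_{t\in\mathbb R}\mathrm E\{J(t+\zeta)\,|\,\xi\}\ge0,\qquad\zeta\sim\mathcal N_1(0,1).$$
Define
$$q_{F,k}=q_{\hat m}(y_1|x)\cdot\sum_mw_mq_m(y_2|\xi)\cdot\sum_m\Big(e^{-g}w_m+\frac{1-e^{-g}}K\Big)q_m(y_3|\xi,y_2).\tag{3.5}$$
Finally, let $q^*$ be the equally weighted mixture of $\hat q$, the $\bar q$ of Corollary 1, and all the $q_{F,k}$. It has at most $K2^K$ components.

**Theorem 2.** *Let $\hat m$ be chosen by MSPIC. There is an absolute constant $c$ such that, for all $d$ and $K$, all candidate families as above, all $A\succeq0$ and all $\theta$,*
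$$R(\theta,q^*)\le R(\theta,\hat q)\qquad\text{and}\qquad R(\theta,q^*)\le\min_mR(\theta,q_m)+c\,(dK)^3.$$
*The first inequality is strict at every $\theta$ unless $q_1=\dots=q_K$.*

Corollary 1 and Theorem 2 are proved in the Appendix.

Now consider a penalized likelihood criterion, which minimizes
$$|Q_mx|^2+\lambda_m\tag{3.6}$$
for nonrandom real numbers $\lambda_m$. Examples are AIC, BIC, and MSPIC computed as though the two designs were equal. We allow $\lambda_m$ to depend on $A$, as the penalties of van Ommen (2014) do.

**Theorem 3.** *Suppose that some candidate has codimension at least two. Then there is a unit vector $a$ with the following property. Let $r>0$, let $A=raa^\top$, and let $\hat m$ minimize any criterion (3.6). If $R(\theta,q)\le R(\theta,\hat q)$ for all $\theta$, then*
$$\mathrm{Reg}(q)\ge\tfrac12\log(1+r).$$
*If only $R(\theta,q)\le R(\theta,\hat q)+\varepsilon$ for all $\theta$, where $0<\varepsilon\le1/2$, then*
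$$\mathrm{Reg}(q)\ge\tfrac12\log\min(1+r,1/\varepsilon)-3.$$

*Proof.* We use a quantitative form of the method of Blyth (1951). Let $L_1$ have codimension at least two. Choose a unit vector $a\perp L_1$ such that $a^\perp$ is not a candidate, and then choose $\theta_0\in a^\perp$ outside $L_1,\dots,L_{K-1}$. We may take $y\sim\mathcal N_1(\sqrt r\,a^\top\theta,1)$. Then $R(\kappa\theta_0,q_1)=0$ for all $\kappa\in\mathbb R$, and $R_K=\frac12\log(1+r)$.

Fix $\varepsilon\in(0,1/2]$. Consider the prior $\theta=\kappa\theta_0+Va$ with $V\sim\mathcal N(0,1/(2\varepsilon))$, and let $\kappa\to\infty$. If $\hat m=m<K$, then $|Q_mx|^2\le\lambda_K-\lambda_m$, and (3.1) gives
$$\ell(q_m)\le R_K+r(|x-\theta|^2+\lambda_K-\lambda_m).$$
Since $Q_m\theta_0\neq0$, the indicator of this event tends to zero for fixed $V$ and $x-\theta$. By dominated convergence, the average risk of $\hat q$ is at most $R_K+o(1)$.

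Let $\mathbb M$ be the joint marginal law of $(x,y)$ under the prior, and let $\mathbb P$ be its law at $\theta=\kappa\theta_0$. Integrating over $V$ gives
$$d\mathbb P/d\mathbb M\le\{1+(1+r)/(2\varepsilon)\}^{1/2}.$$
The Bayes rule $q_0$ is $\mathcal N(\sqrt r\,b\,a^\top x,\ 1+rb)$, where $b=1/(1+2\varepsilon)$. Its average risk is $\frac12\log(1+rb)\ge R_K-\varepsilon$, and
$$R(\kappa\theta_0,q_0)=\frac12\Big\{\log(1+rb)-\frac{rb(1-b)}{1+rb}\Big\}\ge R_K-2\varepsilon .$$

Put $\chi=\log(q/q_0)$. Then $\mathrm E_{\mathbb M}e^\chi\le1$ and $\mathrm E_{\mathbb M}\chi\ge-2\varepsilon-o(1)$. So the nonnegative function $e^\chi-1-\chi$ has $\mathbb M$-mean at most $2\varepsilon+o(1)$. Let $u=\mathrm E_{\mathbb P}\chi$ and $s=\{\varepsilon(1+r)\}^{1/2}$. The bound on $d\mathbb P/d\mathbb M$ and Jensen's inequality give $e^u-1-u\le2s+o(1)$. Since $e^u-1-u\ge u^2/2$ for $u\ge0$, we get $e^u\le1+2\sqrt s+2s+o(1)$. Now $R(\kappa\theta_0,q)=R(\kappa\theta_0,q_0)-u$, and therefore
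$$\mathrm{Reg}(q)\ge\tfrac12\log(1+r)-2\varepsilon-\log(1+2\sqrt s+2s).$$
Letting $\varepsilon\to0$ gives the first assertion. The second follows from $1+2\sqrt s+2s\le5\max(1,s)$. □

**Remark 3.** For any rule, the mixture $e^{-\varepsilon}\hat q+(1-e^{-\varepsilon})K^{-1}\sum_mq_m$ loses at most $\varepsilon$ to $\hat q$ and has regret at most $\log\{K/(1-e^{-\varepsilon})\}$. Under the assumption of Theorem 3, the order $\log(1/\varepsilon)$ of this elementary bound is optimal for (3.6) in the worst case over designs. For MSPIC, Theorem 2 gives a finite bound at $\varepsilon=0$.

**Remark 4.** The difference comes from the measure of fit. Criterion (3.6) can reject a model for errors in directions that the future design does not measure, and future data never cast doubt on such a rejection. MSPIC rejects a model only for errors that affect its predictions.

**Remark 5.** The only property of $t_m$ used for Theorem 2 is $\gamma_m\le t_m\le2d\gamma_m$. When the candidates are one hyperplane and the full model, and $\gamma_1>0$, AIC corresponds to $t_1=2\gamma_1$. Thus the codimension assumption in Theorem 3 cannot simply be dropped.

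## 4. The size of the gain for one coefficient

Let $d=1$, $L_1=\{0\}$, $L_2=\mathbb R$ and $A=r>0$. MSPIC selects $L_1$ when $|x|\le c_r$, where $c_r^2=1+r^{-1}\log(1+r)\in(1,2)$. Let $\bar q$ be (2.1) for this rule, with information $\min(1,r/2)$ in the first block.

**Proposition 1.** *In this setting:*

*(a) every selection rule has regret at least $\frac14\log r-O(1)$ as $r\to\infty$, and MSPIC has regret at least $r/(8e)-\frac12\log(1+r)$;*

*(b) $\sup_r\mathrm{Reg}(\bar q)<\infty$;*

*(c) for MSPIC and every $\theta$, $\liminf_{r\to0}r^{-3/2}\{R(\theta,\hat q)-R(\theta,\bar q)\}>0$.*

*Proof.* (a) Let $\alpha$ be the probability of selecting $L_1$ at $\theta=0$. By (3.1), $2\ell(q_2)\ge\log(1+r)-1$. So if $\alpha\le1/2$, the regret is at least $\{\log(1+r)-1\}/4$. Suppose that $\alpha>1/2$, as it is for MSPIC. By the Cauchy–Schwarz inequality, $L_1$ is selected at $\theta=1$ with probability at least $\alpha^2/e$, and its loss there is $r/2$.

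(b) On a block with information at most $2$, the loss of the selected model is at most $1+2\{(x-\theta)^2+2\}$. This settles $r\le2$ and bounds $R^{(1)}$ in (2.3). For $r>2$ we have $x|\xi\sim\mathcal N(\xi,1/2)$. Hence $w_2\ge2\Phi(-2)$ and $w_1\ge\exp\{-(|\xi|+1)^2\}$, where $\Phi$ is the standard normal distribution function. The candidate $L_1$ can be best only if $|\theta|\le1$, so (2.3) gives the claim.

(c) Here $x|\xi\sim\mathcal N(\xi,s^2)$ with $s^2=r/(2+r)$. The event $|\xi-c_r|\le s$ has probability of order $\sqrt r$. On it, for small $r$, both weights exceed $0.1$, and the two predictive means for $y_2$ differ by at least $\sqrt{r/2}$. Apply Lemma A2 and Theorem 1. □

For comparison, replacing the plug-in distribution of the full model by its Bayesian predictive distribution gains $\{r-\log(1+r)\}/2\le r^2/4$. At short horizons, updating the model thus gains a larger order than updating the parameter.

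## 5. Discussion and Conclusion

Whenever (S1) and (S2) hold, the selected model can be updated along the future observations at no cost in risk. In normal regression with known variance, selection by MSPIC can be improved everywhere while its regret is made bounded over all designs. Penalized likelihood selection does not allow this if some candidate has codimension at least two. This gives a finite-sample reason, separate from unbiasedness, to let the future design enter the measure of fit.

We have not optimized the order $(dK)^3$. The distribution $q^*$ may have exponentially many components, so (2.1) is the more practical construction, and we do not claim that either is admissible. Theorem 1 covers unknown variance and the bootstrap version of MSPIC proposed by Yano and Komaki (2017). Whether Theorem 2 extends to these two cases is left open.

## Appendix

The proof of Theorem 2 rests on matrix estimates (Lemma A1), a lower bound on the gain from mixing (Lemma A2), and lower bounds on the weights (Lemma A3). We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c>0$, and $|u|_B=(u^\top Bu)^{1/2}$.

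**Lemma A1.** *The following hold, with the subscript of the candidate omitted in (a)–(c).*

*(a) $D^2\preceq D\preceq G\preceq A$, $D^2\preceq A/4$, $PGP\preceq I$ and $\|G\|\le1+\gamma$.*

*(b) $\Gamma\preceq W$ and $\det W=\det(I+PAP)\det(I+\Gamma)$. On $L^\perp$, $QW^{-1}Q=(I+\Gamma)^{-1}$.*

*(c) If $\gamma>0$ and $\eta=(1+\gamma)^{-1/2}$, then $|n|_{W^{-1}}=\eta$, $|v-n|\le\eta$, $|Pv|\le\eta$ and $Qv=(1-\eta^2)n$.*

*(d) If $\gamma_k\ge400$ and $\gamma_j<3$, then $|P_jv_k|\ge1/4$.*

*Proof.* (a) We have $D=A(I+A)^{-1}=H^\top(I+HH^\top)^{-1}H$ and $0\preceq P\preceq I$. This gives the inequalities involving $D$. The eigenvalues of $PGP$ are $s/(1+s)$, where $s$ ranges over those of $PAP$. Hence $|u|_G\le|Pu|+\sqrt\gamma\,|Qu|\le\sqrt{1+\gamma}\,|u|$.

(b) The Woodbury identity gives $G=A-AP(I+PAP)^{-1}PA$. So the restriction of $I+\Gamma$ to $L^\perp$ is the Schur complement of the $L$-block of $W$. This gives the determinant and the inverse. It also gives $u^\top(Q+\Gamma)u=\min_{l\in L}|u-l|_W^2\le|u|_W^2$.

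(c) Since $n\in L^\perp$, (b) gives $QW^{-1}n=\eta^2n$. Now use $v=n-W^{-1}n$ and $W^{-2}\preceq W^{-1}$.

(d) Let $n=n_k$, so that $\eta<1/20$. By (b) and (c),
$$|Q_jn|\le2|Q_jn|_{W^{-1}}\le2(\eta+|P_jn|).$$
Thus $1\le3|P_jn|+2\eta$, and $|P_jv_k|\ge|P_jn|-\eta\ge1/4$. □

**Lemma A2.** *Suppose that the densities in (2.2) are $\mathcal N_1(\mu_m,\tau_m)$ with $1\le\tau_m\le2$. Put $\delta_{kj}^2=(\mu_k-\mu_j)^2+(\tau_k-\tau_j)^2$. For fixed $\xi$, all $k\ne j$, all $t\in\mathbb R$ and $\zeta\sim\mathcal N_1(0,1)$,*
$$\mathrm EJ(t+\zeta)\gtrsim\min(w_k,w_j)\min(1,\delta_{kj}^2).$$

*Proof.* Let $\omega=\min(w_k,w_j)$ and $\psi=\log(q_k/q_j)$. As a function of the weight vector, $J$ is concave and nonnegative. The weight vector is a mixture that gives mass $2\omega$ to the uniform distribution on $\{k,j\}$. Hence
$$J\ge2\omega\log\cosh(\psi/2)\gtrsim\omega\min(1,\psi^2).$$
Write $\psi(t+\zeta)=\alpha_2\zeta^2+\alpha_1\zeta+\alpha_0$. Its discriminant does not depend on $t$, and equals
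$$\alpha_1^2-4\alpha_2\alpha_0=\frac{(\mu_k-\mu_j)^2+(\tau_k-\tau_j)\log(\tau_k/\tau_j)}{\tau_k\tau_j}\ge\frac{\delta_{kj}^2}8.$$
All norms on the polynomials of degree at most two are equivalent. So $\mathrm E\psi^2\gtrsim\delta_{kj}^2$ and $\mathrm E\psi^4\lesssim(\mathrm E\psi^2)^2$. The Paley–Zygmund inequality then gives $\Pr(\psi^2\ge\mathrm E\psi^2/2)\gtrsim1$, and the lemma follows. □

The criterion (3.3) vanishes for the full model. Therefore, if MSPIC selects $m$ at a point $x'$, then
$$|x'|_{\Gamma_m}^2\le2d\gamma_m,\qquad\text{and}\qquad|n_m^\top x'|\le\sqrt{2d}\ \text{ if }\gamma_m>0.\tag{A.1}$$

*Proof of Corollary 1.* Put $B=I+A/2$. Given $\xi$, candidate $m$ has posterior covariance $\Sigma_m=(P_mBP_m)^+$, and its predictive covariance for $y_2$ is $I+A^{1/2}\Sigma_mA^{1/2}/2$. Distinct normal densities agree only on a null set. By Theorem 1, it suffices to find, for all $\xi$ in a nonempty open set, two candidates with positive weights and different predictive covariances.

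In case (i), the conditional law in (3.4) is nonsingular, so two weights are positive for all $\xi$. The covariances differ because $\Sigma_m$ has range $L_m$.

In case (ii), the matrix $\Sigma_K-\Sigma_m$ is positive semidefinite with kernel $BL_m$, and $B^{-1}$ maps the range of $A$ onto itself. So $m$ has the predictive covariance of the full model exactly when $\mathrm{range}(A)\subset L_m$. This is equivalent to $\gamma_m=0$, and also to $q_m=q_K$. By assumption, some $\gamma_m$ is positive.

The law of $x$ given $\xi$ has a positive density on $\xi+\mathrm{range}(A)$. If $\gamma_m>0$, then $v_m\in\mathrm{range}(A)$ and $n_m^\top v_m>0$. By (A.1), $m$ is then selected only in a slab of this affine space. The complement of finitely many slabs has positive measure, so some candidate with $\gamma_m=0$ always has positive weight. Near the origin the minimum of (3.3) is negative, so only candidates with $\gamma_m>0$ are selected there. For $\xi$ near the origin, one of these also has positive weight. □

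From now on $\hat m$ is the MSPIC rule. Fix $\theta$ and $x$, and put
$$z=x-\theta,\qquad\rho=4(dK)^{3/2}+|z|.$$
Let $\mathrm E_x$ denote expectation over the future blocks with $x$ fixed. For $F\in\mathcal F$, write $y_1=F\theta+\zeta$ and $u=y_1-Fx=\zeta-Fz$. Since $\|F\|\le1$, we have $\mathrm E_x|u|^2\lesssim\rho^2$. Call $m$ *reachable with $F$* if the set
$$\{h\in\mathbb R^d:|h|\le\rho,\ \hat m(x+Fh)=m\}$$
has volume at least $(3\sqrt d)^{-d}/K$.

**Lemma A3.** *(a) If $m$ is reachable with $F$, then $\mathrm E_x\log(1/w_m)\lesssim\rho^2$.*

*(b) Some $m\notin S$ is reachable with $F_S$, and some $m\notin\mathcal S$ is reachable with $D$.*

*(c) Let $\Lambda(x)=\max_{F\in\mathcal F}\mathrm E_x\log(1/w_{\hat m(x)})$. Then $\mathrm E_\theta\Lambda(x)\le\log(K2^K)$.*

*Proof.* (a) By (3.4), $w_m$ is the probability that $\hat m(x+Fh)=m$ when
$$h\sim\mathcal N_d\big((I+F^2)^{-1}u,\ (I+F^2)^{-1}\big).$$
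On $|h|\le\rho$, the density of $h$ is at least $(2\pi)^{-d/2}\exp\{-(\rho+|u|)^2\}$. Multiply by the volume and take logarithms.

(b) When $F=D$, put $S=\mathcal S$. For $m\in S$, Lemma A1(c) gives $|Fn_m|\ge v_m^\top n_m/\sqrt K\ge3/(4\sqrt K)$. So some coordinate of $Fn_m$ has absolute value at least $3/(4\sqrt{dK})$. By (A.1), on each line in that coordinate direction, the points $h$ with $\hat m(x+Fh)=m$ lie in an interval of length at most $4d\sqrt K$.

These points therefore fill at most a fraction $1/(2K)$ of the cube $[-4dK^{3/2},4dK^{3/2}]^d$, which lies in $\{|h|\le\rho\}$. Candidates outside $S$ are selected on at least half of the cube, and one of them is reachable.

(c) For each $F$, conditioning on $\xi$ gives $\mathrm E_\theta(1/w_{\hat m})\le K$. By Jensen's inequality, $\mathrm E_\theta e^{\Lambda}\le K|\mathcal F|\le K2^K$. A second application of it gives the claim. □

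*Proof of Theorem 2.*

**Step 1: domination.** Compare (3.5) with $\hat q$ block by block. The first factors agree. As in Theorem 1, the second factor lowers the risk by $\mathrm E_\theta J(y_2)$. This is at least $\mathrm E_\theta g$, because $y_2$ is independent of $\xi$.

The logarithm of the third factor is at least $-g+\sum_mw_m\log q_m(y_3|\xi,y_2)$. The last sum has the same expectation as $\log q_{\hat m}(y_3|\xi,y_2)$, so this factor raises the risk by at most $\mathrm E_\theta g$. All these expectations are finite, since the component log densities are quadratic polynomials.

Hence $R(\theta,q_{F,k})\le R(\theta,\hat q)$. Convexity of the loss, Theorem 1 and Corollary 1(ii) give the first inequality of the theorem and its strictness.

**Step 2: reduction of the regret bound.** Let $m^*$ minimize $R(\theta,q_m)$. We shall show that, for every $x$, some component $q$ of $q^*$ satisfies
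$$\ell(q)-\ell(q_{m^*})\lesssim\rho^2+\Lambda(x).\tag{A.2}$$
The component may depend on $x$ and $\theta$, because $\ell(q^*)\le\ell(q)+\log(K2^K)$ holds for all components at once. Since $\mathrm E_\theta\rho^2\lesssim(dK)^3$, the theorem then follows from Lemma A3(c).

**Step 3: the loss of $q_{F,k}$ given $x$.** After the first block, candidate $m$ has posterior covariance $\Sigma_m=\{P_m(I+F^2)P_m\}^+$ and posterior mean $P_mx+\Sigma_mF(u+FQ_mx)$. We have $P_m/2\preceq\Sigma_m\preceq P_m$. Also $\|\Sigma_mF\|\le1/2$, since its singular values have the form $s/(1+s^2)$.

The predictive distribution of $y_2$ is $\mathcal N(\mu_m,\tau_m)$, where $\tau_m=1+v_k^\top\Sigma_mv_k\in[1,2]$, the mean $\mu_m$ is affine in $\zeta$, and
$$\big|\mu_m-v_k^\top x+v_k^\top Q_mx\big|\le\tfrac12|P_mv_k|\,(|u|+|FQ_mx|).\tag{A.3}$$
By Lemma A1(c) and (d),
$$\delta_{kj}\ge\tfrac1{32}-\tfrac1{400}\qquad\text{if }\gamma_k\ge400\text{ and }\gamma_j<3.\tag{A.4}$$

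Suppose that $k$ is selected at $x+Fh$ for some $|h|\le\rho$. By (A.1), $|x|_{\Gamma_k}\le2\rho\sqrt{\gamma_k}$. Lemma A1 then gives
$$|v_k^\top Q_kx|\le|n_k^\top x|\le2\rho,\qquad|FQ_kx|\le|x|_{\Gamma_k},\qquad|P_kv_k|\le\gamma_k^{-1/2}.$$
Thus (A.3) yields
$$|\mu_k-v_k^\top x|\le3\rho+|u|/2.\tag{A.5}$$

By the chain rule, $\ell(q_{F,k})$ is the sum of the losses on the three blocks.

- By (3.1) with information $F^2$, the first is at most $|z|^2+|FQ_{\hat m}x|^2+d$.
- Keeping only the term $k$ of the mixture, the second is at most $\mathrm E_x\{\log(1/w_k)+(\mu_k-v_k^\top\theta)^2+1\}$.
- Keeping only the term $m^*$, the third is at most $\ell(q_{m^*})+\mathrm E_x\log\{K/(1-e^{-g})\}$. Here we use that the losses of $q_{m^*}$ on the first two blocks are nonnegative.

Now apply (A.5), the inequality $1-e^{-g}\ge\min(1,g)/2$, and Lemma A2. For such a $k$ and any $j\neq k$, we obtain
$$\ell(q_{F,k})-\ell(q_{m^*})\lesssim\rho^2+|FQ_{\hat m}x|^2+\mathrm E_x\Big\{\log\frac1{w_k}+\log\frac1{w_j}+\log^+\frac1{\delta_{kj}}\Big\}.\tag{A.6}$$

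**Step 4: choice of the component.** Write $\hat m=\hat m(x)$, $\Gamma^*=\Gamma_{m^*}$ and $\gamma^*=\gamma_{m^*}$. We use the bound
$$\log\det(I+\Gamma^*)\le d\log(1+\gamma^*)\le d\sqrt{\gamma^*}.$$

*Case 1: $\gamma_{\hat m}<400$ and $\sqrt{\gamma^*}<36d+6|z|$.* Since $P_{\hat m}x-\theta=z-Q_{\hat m}x$, it follows from (3.1), (A.1) and Lemma A1 that
$$\ell(\hat q)\le R_K+401|z|^2+800d,\qquad\ell(q_{m^*})\ge R_K-\tfrac d2\sqrt{\gamma^*}-\tfrac d2.$$
So $\hat q$ satisfies (A.2).

*Case 2: $\gamma_{\hat m}<400$ and $\sqrt{\gamma^*}\ge36d+6|z|$.* Take $F=D$. Then $|FQ_{\hat m}x|^2\le|x|^2_{\Gamma_{\hat m}}\le800d$. Since $R(\theta,q_{m^*})\le R_K$, (3.2) gives $|\theta|_{\Gamma^*}^2\le d\sqrt{\gamma^*}\le\gamma^*/36$.

Let $h=-z+h'$, where $h'$ ranges over the centered cube of side $1/(3\sqrt d)$. Then $|h'|\le1/6$, $|h|\le\rho$, and $x+Dh=\theta+W^{-1}z+Dh'$. Since $\Gamma^*\preceq W$, we have $|W^{-1}z|_{\Gamma^*}\le|z|$, and so
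$$|x+Dh|_{\Gamma^*}\le\sqrt{\gamma^*}/6+|z|+\sqrt{\gamma^*}/6\le\sqrt{\gamma^*}/2.$$
At $x+Dh$, the criterion (3.3) for $m^*$ is therefore at most $-3\gamma^*/4$. The criterion for any $k$ is at least $-2d\gamma_k$. Thus every candidate $k$ selected at such a point has $\gamma_k\ge3\gamma^*/(8d)\ge400$, and one such $k$ is reachable.

By Lemma A3(b), some $j$ with $\gamma_j<3$ is also reachable. Now (A.4), (A.6) and Lemma A3(a) give (A.2).

*Case 3: $\gamma_{\hat m}\ge400$.* The selected model may be badly biased in some directions, so we use only directions in which its estimated bias is moderate. Let
$$S=\{m\in\mathcal S:|v_m^\top Q_{\hat m}x|\le10\rho\},\qquad F=F_S.$$
By (A.1) and Lemma A1(c), $\hat m\in S$. By construction, $|FQ_{\hat m}x|\le10\rho$. Lemma A3(b) gives a reachable $m'\notin S$.

We apply (A.6) with $\{k,j\}=\{\hat m,m'\}$. Both candidates are selected at points $x+Fh$ with $|h|\le\rho$. The two weight terms are bounded by $\Lambda(x)$ and by Lemma A3(a). It remains to bound the term containing $\delta_{kj}$.

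If $\gamma_{m'}<3$, take $k=\hat m$ and use (A.4).

If $\gamma_{m'}\ge3$, take $k=m'$. Then $|v_k^\top Q_{\hat m}x|>10\rho$, because $k\in\mathcal S\setminus S$. At $\zeta=0$ we have $|u|\le\rho$, so (A.3) and (A.5) give
$$|\mu_{\hat m}-v_k^\top x|\ge10\rho-\tfrac{11}2\rho=\tfrac92\rho,\qquad|\mu_k-v_k^\top x|\le\tfrac72\rho.$$
Given $x$, the difference $\mu_{\hat m}-\mu_k$ is therefore normal, with mean at least $\rho\ge1$ in absolute value. It is either constant or has density at most $1/2$ on $[-1/2,1/2]$, whatever its variance. Hence $\mathrm E_x\log^+(1/\delta_{kj})\lesssim1$, and (A.2) follows. □
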